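# Optimal Feedback from Optimal Open-Loop Controls in Locally Bounded Continuous-Time Systems

Claude

*Autonomous unpublished manuscript*

We study deterministic continuous-time control problems that have an optimal open-loop control from every initial state. If the state space is locally compact and the dynamics and running cost are locally bounded, optimal trajectories can be chosen to form a flow generated by one feedback law $\mu(t,x)$. No convexity or continuity is assumed. The law can be taken independent of $t$ if optimal trajectories cannot linger near a nonterminal state, and the problem is either discounted with optimal cost greater than $-\infty$ or undiscounted with a running cost of one strict sign. Counterexamples show that neither local boundedness nor the condition on lingering can be dropped. The proof uses the axiom of choice. We do not assert that $\mu$ is measurable or that closed-loop solutions are unique.

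## 1. PROBLEM FORMULATION AND MAIN RESULTS

In deterministic control, open-loop and feedback solutions are usually regarded as interchangeable. For discrete-time problems with nonpositive costs, Bertsekas and Shreve [1] justified this without topological assumptions. They showed that if every state has an optimal policy, then one stationary policy is optimal at all states, provided the optimal cost is finite when there is discounting. In continuous time, the general selection theorems known to us require the trajectories from each state to form a compact set, and this fails for the simplest nonconvex systems. We prove continuous-time results without that requirement.

Consider the system
$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U(x(t)).\tag{1}$$
The *state space* $S$ is a subset of $\mathbb R^n$, the *control space* $C$ is any set, and each $U(x)\subset C$ is nonempty. We are given a relatively closed *terminal set* $Z\subset S$, possibly empty, a *discount rate* $\lambda\ge0$, and functions
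$$f:S\times C\to\mathbb R^n,\qquad g:S\times C\to\mathbb R,\qquad h:Z\to\mathbb R .$$

An *arc* of duration $T\in[0,\infty)$ consists of an absolutely continuous $x:[0,T]\to S$ and a function $u:[0,T)\to C$. We require that $x(t)\notin Z$ and $u(t)\in U(x(t))$ for all $t<T$, that the differential equation hold almost everywhere, and that the Lebesgue integral
$$c(T)=\int_0^Te^{-\lambda t}g(x(t),u(t))\,dt$$
exist and be finite. If $C$ carries a $\sigma$-algebra, one may also require $u$ to be measurable, with no change in the proofs.

A *trajectory* is either an arc ending in $Z$, or a pair $(x,u)$ on $[0,\infty)$ whose restrictions to the intervals $[0,T]$ are arcs. Its cost is $c(T)+e^{-\lambda T}h(x(T))$ in the first case and $\limsup_{T\to\infty}c(T)$ in the second. Let $J^*(x)\in[-\infty,\infty]$ be the infimum of the costs of trajectories from $x$. A trajectory attaining it is *optimal*. An *optimal arc* is an arc that avoids $Z$ and is part of an optimal trajectory. It is an *optimal loop* if it has positive duration and ends where it starts.

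A *stationary policy* consists of a function $\mu$ on $S\setminus Z$ and a trajectory $\gamma_x$ from each state $x$, such that

- $u(t)=\mu(x(t))$ at every nonterminal time on each $\gamma_x$;
- whenever $\gamma_x$ reaches a state $y$, its remainder is $\gamma_y$.

The policy is *optimal* if every $\gamma_x$ is optimal. The trajectories must be part of the definition, because even an uncontrolled equation can have several solutions. This is essentially the notion of synthesis used by Piccoli and Sussmann [13], without regularity conditions.

We use two assumptions. Neighborhoods are relative to $S$.

**Assumption B** (local boundedness). Each state outside $Z$ has a compact neighborhood $N$ such that $f(y,u)$ and $g(y,u)$ are bounded for $y\in N$, $u\in U(y)$.

**Assumption L** (no lingering). Each state outside $Z$ has a neighborhood $N$ such that, for each $y\in N$, the optimal arcs that start at $y$ and stay in $N$ have bounded duration. The bound may depend on $y$.

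Our main results follow. They are proved in Section 2.

**PROPOSITION 1.** *Suppose that there is an optimal trajectory from every state and that B and L hold. Then there is an optimal stationary policy in each of the following cases:*

*(a) $\lambda=0$, and off $Z$ either $g<0$ throughout or $g>0$ throughout;*

*(b) $\lambda>0$ and $J^*(x)>-\infty$ for all $x$;*

*(c) there is no optimal loop.*

Time-dependent and finite-horizon problems are included by making time a state coordinate. A stationary policy for the enlarged problem is a *time-varying policy*, with feedback law $\mu(t,x)$.

**PROPOSITION 2.** *Suppose that there is an optimal trajectory from every initial time and state, and that B holds with time included in the state. Then there is an optimal time-varying policy.*

Here there is no restriction on the sign of $g$ or on the values of $J^*$. Taking $g=0$ gives the following consequence. If a locally bounded inclusion $\dot x\in F(t,x)$ on $\mathbb R^n$ has a forward global Carathéodory solution from every initial condition, then it has a flow of such solutions. The map $F$ need not be convex valued, closed valued or measurable.

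Assumption L can often be checked from the data.

**COROLLARY 1.** *Suppose that there is an optimal trajectory from every state, B holds, $\lambda=0$, and $J^*$ is finite. Suppose that $g$ and $h$ are both nonpositive or both nonnegative, and that $|g|$ is bounded away from zero near each state outside $Z$. Then there is an optimal stationary policy.*

This covers every minimum time problem satisfying B in which the minimum time is finite and attained from each state.

**COROLLARY 2.** *Let $S$ be closed, $Z=\emptyset$, $U(x)=C$ a compact metric space, $f$ and $g$ continuous, and $\lambda>0$. Suppose that there is an optimal trajectory from every state and that $J^*$ is finite and continuous. Put $V(x)=\{(f(x,u),g(x,u))\mid u\in C\}$. If for every $x$*
$$(0,\lambda J^*(x))\in\operatorname{conv}V(x)\ \Longrightarrow\ (0,\lambda J^*(x))\in V(x),$$
*then there is an optimal stationary policy.*

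For these discounted problems, therefore, the only possible obstruction is an optimal steady state that can be maintained only by mixing controls.

The results rest on a selection theorem with no topology on the state space. A *path* in a set $X$ is a function $\xi:[s,1]\to X$, where $s\in[0,1]$ depends on $\xi$. Its *points* are the pairs $(r,\xi(r))$.

**PROPOSITION 3.** *Let $\mathcal A$ be a set of paths with the following properties.*

*(A1) The restriction of a member of $\mathcal A$ to an interval $[r,1]$ in its domain belongs to $\mathcal A$.*

*(A2) If $\xi,\eta\in\mathcal A$ and $\xi(r)=\eta(r)$, the path equal to $\xi$ up to $r$ and to $\eta$ afterwards belongs to $\mathcal A$.*

*(A3) Let $\xi_0,\xi_1,\ldots\in\mathcal A$ have domain $[s,1]$. Let $[a_j,b_j]$ be a decreasing sequence of subintervals with $b_j-a_j\to0$, and suppose that $\xi_{j+1}=\xi_j$ outside $(a_j,b_j)$. Then some $\xi\in\mathcal A$ with domain $[s,1]$ equals $\xi_j$ outside $(a_j,b_j)$ for every $j$.*

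*Then to each point $p$ of a member of $\mathcal A$ one can assign a path $\sigma_p\in\mathcal A$ starting at $p$, so that $\sigma_q$ is the remainder of $\sigma_p$ whenever $q$ is a point of $\sigma_p$. Any one given member of $\mathcal A$ can be included among the assigned paths.*

Assumption L has no counterpart in [1]. A simple example shows that it cannot be omitted from Proposition 1(a) or (b).

*Counterexample 1.* Let $S=[-1,1]$, $Z=\emptyset$, $U(x)=\{-1,1\}$, $f(x,u)=u$ and $g=-1$. Every trajectory is optimal, and none is one-to-one. Under a stationary policy, a trajectory would thus become periodic and nonconstant. It would pass through an intermediate value both on the way from its minimum to its maximum and on the way back. This gives two different continuations from one state, so there is no stationary policy.

Assumption L cannot be omitted even when no trajectory visits a state twice.

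*Counterexample 2.* We first describe a countable graph. A *word* is a finite or infinite sequence $w=(m_1,m_2,\ldots)$, where $m_i$ is a nonempty finite set of pairs $(k,d)$ with $k\in\{0,\ldots,i-1\}$ and $d\ge0$ rational. Write $|w|$ for its length and $w|k$ for its initial segment of length $k$. The vertices are the finite words. For each pair $(k,d)$ in the last entry of $w$, there is an edge from $w$ to $w|k$ with *delay* $d$.

A *ray* of an infinite word $\omega$ is an infinite chain of edges $\cdots\to w_2\to w_1\to\emptyset$ through initial segments of $\omega$. It is *short* if its total delay is finite. We claim:

> However one outgoing edge is selected at each nonempty finite word, some infinite word has a short ray but has no short ray of selected edges.

Fix a selection. Let $r$ be an initial segment of a finite word $v$, possibly $v$ itself. Call a finite proper extension $w$ of $v$ *$(r,v)$-isolated* if

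- there is a chain of edges from $w$ to $r$ with zero delay;
- from each $w|i$ with $|v|<i\le|w|$, the selected edge leads to $r$ or to a proper extension of $v$.

Such words exist: append $\{(|r|,0)\}$ to $v$. The selected edges lead from such a $w$ to $r$. Let $d_r(w)$ be their total delay, and let $P(r,v)$ be the supremum of $d_r(w)$ over the $(r,v)$-isolated words.

Suppose first that $P(r,r)=\infty$ for all $r$. Starting with $r_0=\emptyset$, choose $r_{k+1}$ to be $(r_k,r_k)$-isolated with $d_{r_k}(r_{k+1})\ge1$. The union of the $r_k$ has a ray of zero delay. A ray of selected edges passes through every $r_k$, so it is not short.

Suppose instead that $P(r,r)<\infty$ for some $r$. Put $v_0=r$. We construct $(r,v_{k-1})$-isolated words $v_k$ with
$$d_r(v_k)>P(r,v_{k-1})-2^{-k}.\tag{2}$$
Choose $v_1$ by the definition of $P$. Given $v_k$, every $(r,v_k)$-isolated word is $(r,v_{k-1})$-isolated, so $P(r,v_k)<\infty$. Take an $(r,v_k)$-isolated $w$ with $d_r(w)>P(r,v_k)-2^{-k-1}$. Form $v_{k+1}$ by appending to $w$ the entry
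$$\{(|w|,0),\ (|v_k|,2^{-k})\}.$$
If the second edge were selected, $v_{k+1}$ would be $(r,v_{k-1})$-isolated, and (2) would give $d_r(v_{k+1})>P(r,v_{k-1})$. Hence the first edge is selected, and $v_{k+1}$ has the required properties.

The union of the $v_k$ has a short ray, using the edges $v_{k+1}\to v_k$. But selected edges from an initial segment with length in $(|v_k|,|v_{k+1}|]$ stay in that range of lengths until they reach $r$. So there is no ray of selected edges, and the claim is proved.

We now place the graph in $\mathbb R^5$. Number the possible entries $m$ by distinct positive integers $\nu(m)$. For each finite or infinite word put
$$a(w)=\Big(2^{-|w|},\ \sum_{i\le|w|}3^{-\nu(m_1)-\cdots-\nu(m_i)},\ 0,\ 0,\ 0\Big).$$
The map $a$ is one-to-one. Enumerate the edges. If the $i$th edge goes from $w$ to $w|k$ with delay $d$, represent it by the curve
$$(1-\theta)a(w)+\theta\,a(w|k)+A\theta(1-\theta)(0,0,1,1/i,0),\qquad\theta=t/T\in[0,1],\tag{3}$$
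where $A=2^{-k}$ and $T=2^{-k}-2^{-|w|}+d$. These curves have disjoint interiors and speed less than 7.

Let $S=C=\mathbb R^5$ and $f(x,u)=u$. The set $U(x)$ consists of $(0,0,0,0,1)$ and, if $x$ is interior to one of the curves, its velocity at $x$. Let $\lambda=0$, $g=0$, $Z=\{a(\emptyset)\}$ and $h=-1$. Then $J^*=-1$ where $Z$ can be reached and $J^*=0$ elsewhere, so optimal trajectories exist. Assumption B holds. There are no loops, since $x_1+x_5$ increases strictly along every trajectory. A short ray of $\omega$ gives a trajectory from $a(\omega)$ to $Z$.

Conversely, consider any trajectory from some $a(w)$ to $Z$. Its coordinate $x_5$ is constant, so at almost every time it moves along one of the curves. On a maximal interval where $x_3>0$, the ratio $x_4/x_3$ has zero derivative almost everywhere and is therefore constant. On that interval the trajectory traverses one whole curve. The $x_1$-ranges of the traversed curves do not overlap, cover almost all of $[x_1(0),1]$, and have powers of $1/2$ as endpoints. Hence the trajectory follows a chain of edges. If $w$ is infinite, this chain is a ray of $w$, by continuity and because $a$ is one-to-one. The ray is short because the duration is finite.

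An optimal stationary policy would select at each nonempty finite word $w$ the first edge of $\gamma_{a(w)}$. Every infinite word with a short ray would then have a short ray of selected edges, contrary to the claim. Thus no optimal stationary policy exists, although Proposition 2 provides an optimal time-varying one.

The same graph shows that B cannot be omitted from Proposition 2.

*Counterexample 3.* In (3), take $A=2^{-k}+d$ and $T=2^{-k}-2^{-|w|}$. The length of the curve lies between $d/2$ and $3\cdot2^{-k}+d$. A ray therefore gives an absolutely continuous function exactly when it is short. Started at time 0, it meets each of its vertices $a(w)$ at time $2^{-|w|}$. An optimal time-varying policy would select at $w$ the edge taken from $a(w)$ at that time, and this again contradicts the claim.

Two matters are left open. Proposition 1 does not cover undiscounted problems with optimal loops of zero cost, which the discrete-time result of [1] allows. We also do not know whether Borel data always admit a Borel policy under our assumptions.

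The discrete-time theory goes back to Dubins and Savage [10], Ornstein [12] and Blackwell [2]. The arguments by Zorn's lemma in [1, 10, 12] extend a partial policy by following a new optimal plan until it first enters the set already treated. In continuous time there may be no first entrance. A new trajectory can meet that set at times $t_k\downarrow t$, and the continuations prescribed at those times need not converge to a solution. Proposition 3 overcomes this difficulty. The last step in our proof of Proposition 1 adapts Lemma 2 of [1], and the supremum argument in Counterexample 2 is in the spirit of Ornstein's counterexample in [12].

The usual continuous-time method is that of Krylov [11], who successively maximizes functionals over compact sets of solutions. Cardona and Kapitanski [8, 9] gave its deterministic form. It yields measurable selections, which ours does not, but it needs compactness. Breit, Feireisl and Hofmanová [3], for example, apply it to an enlarged class of solutions because the original class is not closed. In control problems, the corresponding enlargement replaces ordinary controls by relaxed ones. Our contribution is to select among the original trajectories. Condition (A3) asks only for limits of modifications made in time intervals that shrink to a point, and local boundedness supplies these.

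For nonconvex inclusions, Bressan and Crasta [5] obtain continuous flows under a Lipschitz selection property. Bressan, Mazzola and Nguyen [6] describe the semiflows of scalar equations with a regulated right side satisfying a no-jamming condition. Bressan and Priuli [7] construct patchy feedbacks that are nearly optimal. The conical sets in our Lemma 2 are suggested by Bressan's directionally continuous selections [4].

## 2. PROOFS OF PROPOSITIONS 1, 2 AND 3

**Proof of Proposition 3.** A *partial selection* consists of a well-ordered set $\Omega$ of points and, for each $p\in\Omega$, a path $\sigma_p\in\mathcal A$ starting at $p$. We require that every point $q$ of $\sigma_p$ lie in $\Omega$, with $\sigma_q$ the remainder of $\sigma_p$. All paths below belong to $\mathcal A$.

A path $\delta$ is *settled at time $b$* if it has a point $q\in\Omega$ at that time and coincides with $\sigma_q$ from then on. It is then settled at all later times.

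Let $I=[a,b)\subset[0,1)$ be a dyadic interval of length $2^{-j}$, and let $\delta$ be settled at $b$. Take the dyadic intervals of lengths $1,\frac12,\ldots,2^{-j}$ that contain $I$. The *signature* $\operatorname{sig}_I(\delta)$ lists, in this order, the points of $\delta$ at their right endpoints. For fixed $I$, signatures are well-ordered lexicographically. Call the partial selection *regular* if
$$\operatorname{sig}_I(\sigma_p)\le\operatorname{sig}_I(\delta)\tag{4}$$
whenever $p\in\Omega$ has its time in $I$, and $\delta$ starts at $p$ and is settled at the right endpoint of $I$.

We show that a regular partial selection can be extended to include any further point $p_0=(s,y)$ of a member of $\mathcal A$. The added points will lie on one path $\gamma$ and will follow all old points in the well-ordering.

*Step 1: construction of $\gamma$.* If no path from $p_0$ is settled at 1, let $\gamma$ be any path from $p_0$. By (A2), $\gamma$ does not meet $\Omega$, and no path starting at a point of $\gamma$ is settled at any time. We call this the free case.

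Otherwise $s<1$, and we proceed by bisection. We define dyadic intervals $I_j=[a_j,b_j)$ of length $2^{-j}$ and paths $\gamma_j$ from $p_0$. Put $a_j'=\max(a_j,s)$. Let $K_j$ be the set of paths from $p_0$ that equal $\gamma_j$ on $[s,a_j']$ and are settled at $b_j$. We arrange that $\gamma_j$ belongs to $K_j$ and minimizes $\operatorname{sig}_{I_j}$ over it.

Let $I_0=[0,1)$, and let $\gamma_0$ have least signature among the paths from $p_0$ settled at 1. Given $I_j$ and $\gamma_j$, let $m$ be the midpoint of $I_j$.

- If some minimizer in $K_j$ is settled at $m$, let $I_{j+1}=[a_j,m)$. Let $\gamma_{j+1}$ be such a minimizer whose point at time $m$ is least.
- Otherwise, let $I_{j+1}=[m,b_j)$ and $\gamma_{j+1}=\gamma_j$.

In both cases $K_{j+1}\subset K_j$, and $\gamma_{j+1}$ has the required minimality. Since $p_0\notin\Omega$, we always have $b_j>s$. The paths $\gamma_j$ and $\gamma_{j+1}$ are settled at $b_j$ at the same point, so they agree outside $(a_j',b_j)$. By (A3), there is a path $\gamma$ from $p_0$ equal to $\gamma_j$ outside $(a_j',b_j)$ for every $j$.

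Let $p$ be a point of $\gamma$ with time $t\in I_j$, and let $\delta$ start at $p$ and be settled at $b_j$. Following $\gamma$ up to $t$ and then $\delta$ gives a member of $K_j$. Therefore
$$\operatorname{sig}_{I_j}(\gamma)\le\operatorname{sig}_{I_j}(\delta).\tag{5}$$
Moreover, *the inequality is strict if $t<a_{j+1}$ and $\delta$ is settled at $a_{j+1}$*. Indeed, $a_{j+1}$ is then the midpoint of $I_j$, and equality would have made us choose the left half.

*Step 2: $\gamma$ agrees with the old selection.* Suppose that $p\in\Omega$ is a point of $\gamma$, with time $t$. We show that $\gamma$ continues as $\sigma_p$. This is clear if $t\ge b_j$ for some $j$, so assume $t<b_j$ for all $j$. If $t\in I_j$, apply (4) to the remainder of $\gamma$ and (5) to $\sigma_p$. This gives
$$\operatorname{sig}_{I_j}(\sigma_p)=\operatorname{sig}_{I_j}(\gamma).$$
The strict case of (5) is excluded, so $t\in I_{j+1}$. By induction, $t$ lies in every $I_j$, and $\gamma=\sigma_p$ on every $[b_j,1]$. Since $b_j\to t$, they agree on $[t,1]$.

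We may therefore append the new points of $\gamma$ to $\Omega$, in any well-ordering, and assign to each the remainder of $\gamma$. The result is a partial selection.

*Step 3: the extension is regular.* Suppose that $\operatorname{sig}_I(\delta)<\operatorname{sig}_I(\sigma_p)$ violates (4) in the extension. By enlarging $I$, we may assume that the signatures differ only in their last entries. These entries are distinct points with the same time, so at most one is new. The smaller one, which belongs to $\delta$, is therefore old. Thus $\delta$ is settled at the right endpoint of $I$ with respect to the old selection.

By regularity of the old selection, $p$ is new. We are consequently not in the free case, and the time $t$ of $p$ satisfies $t<b_j$ for all $j$. If $I=I_j$ for some $j$, we contradict (5). Otherwise take the largest $j$ with $I\subset I_j$. Then $I$ lies in the half of $I_j$ other than $I_{j+1}$, which is the left half because $t<b_{j+1}$. So $\delta$ is settled at $a_{j+1}$, and (5) is strict. This is again a contradiction, since $\operatorname{sig}_{I_j}$ is an initial part of $\operatorname{sig}_I$.

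Now start from $\Omega=\emptyset$ and repeat the extension transfinitely, taking unions at limit stages. Unions are regular, because each instance of (4) already occurs at an earlier stage. Eventually every point is included. The first extension is in the free case, so it can use the given path. Q.E.D.

**Proof of Proposition 1.** For an arc from $p$ to $q$, with duration $T$ and running cost $c$, we have
$$J^*(p)\le c+e^{-\lambda T}J^*(q).\tag{6}$$
Since there is an optimal trajectory from $q$, an arc avoiding $Z$ is optimal exactly when equality holds. Parts and concatenations of optimal arcs are optimal. So are remainders of optimal trajectories, and so is an optimal arc followed by an optimal trajectory. These facts hold for infinite values too, because $v\mapsto c+e^{-\lambda T}v$ is strictly increasing on $[-\infty,\infty]$.

The three cases of the proposition are used only to obtain the following property:
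$$\text{an optimal loop, repeated forever, is an optimal trajectory.}\tag{7}$$
In case (a), a loop at $p$ has nonzero cost, so equality in (6) forces $J^*(p)$ to be infinite. If $g<0$, the repeated loop costs $-\infty$. If $g>0$, no trajectory costs $-\infty$, so $J^*(p)=+\infty$ and every trajectory from $p$ is optimal. In case (b), the repeated loop has the finite cost $c/(1-e^{-\lambda T})$. Hence $J^*(p)$ is finite, and it equals this cost by equality in (6). In case (c), property (7) is vacuous.

We need three lemmas. Juxtaposition of arcs denotes concatenation.

**LEMMA 1.** *Let $N\subset S\setminus Z$ be compact, with $f$ and $g$ bounded on $N$. Let $\gamma_j=\beta_j\delta_j\eta_j$ be optimal arcs in $N$ of bounded duration. Suppose that $\beta_j$ is an initial part of $\beta_{j+1}$, that $\eta_j$ is a final part of $\eta_{j+1}$, and that the duration of $\delta_j$ tends to zero. Then some optimal arc $\gamma$ in $N$ has every $\beta_j$ as an initial part and every $\eta_j$ as a final part, and these parts cover $\gamma$ except for at most one instant.*

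*Proof.* Let the durations of $\beta_j$ and $\eta_j$ increase to $a$ and $b$. Define $\gamma$ on $[0,a+b]$ by placing the $\beta_j$ at the left end and the $\eta_j$ at the right end. This covers every time except possibly $a$.

The speed is bounded, so the final states of the $\beta_j$ and the initial states of the $\eta_j$ converge to the same $y\in N$. Put $x(a)=y$, and choose any control in $U(y)$ there if one is needed. The resulting function is Lipschitz, and $\gamma$ is an arc. The $\gamma_j$ have the same endpoints as $\gamma$, and their durations and costs converge to those of $\gamma$. Hence equality in (6) passes to the limit. Q.E.D.

**LEMMA 2.** *The set $S\setminus Z$ can be partitioned into sets, called cells, with the following properties.*

*(i) Each cell $E$ lies in a compact set $N\subset S\setminus Z$ on which $f$ and $g$ are bounded. There is a function $\tau:N\to\mathbb R$, bounded on $E$, such that*
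$$\tau(q)-\tau(p)\ge T\tag{8}$$
*for every optimal arc in $N$ from $p$ to $q$ of duration $T$.*

*(ii) If an optimal arc lies in $E$ at all interior times with at most one exception, then it lies in $E$ at all interior times.*

*(iii) Every optimal arc can be cut into finitely many arcs, each of which has its interior in one cell.*

*Proof.* Call a closed ball in $S$ *good* if it is compact, avoids $Z$, and has the properties required of $N$ in B and L. A closed ball contained in a good ball is good. For $x\notin Z$, let $10\rho(x)$ be the supremum of the radii, not exceeding 1, of good balls centered at $x$. Then $\rho>0$ and $|\rho(x)-\rho(y)|\le|x-y|/10$.

Choose countably many states $x_m\notin Z$ such that the open balls about them with radii $\rho_m=\rho(x_m)$ cover $S\setminus Z$. Let $N_m$ be the good ball of radius $9\rho_m$ about $x_m$, and let $M_m>0$ bound $|f|$ on it. For $y\in N_m$, let $-\tau_m(y)$ be the supremum of the durations of optimal arcs from $y$ in $N_m$. This is finite, and concatenation shows that $\tau_m$ satisfies (8). It follows that
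$$\psi_m(y)=\tau_m(y)-|y-x_m|/M_m$$
is nondecreasing along optimal arcs in $N_m$. With $\theta_m=\rho_m/M_m$, consider the sets
$$\{y\in N_m\mid\psi_m(y)\ge k\theta_m,\ \ \tau_m(y)<(k+2)\theta_m\},\qquad k\in\mathbb Z.\tag{9}$$
Each lies within $2\rho_m$ of $x_m$, and $\tau_m$ is bounded on it. It contains every $y$ with $|y-x_m|<\rho_m$ and $(k+1)\theta_m\le\tau_m(y)<(k+2)\theta_m$. Enumerate all the sets (9), for all $m$ and $k$, as $D_1,D_2,\ldots$. They cover $S\setminus Z$.

Suppose that a set $D$ with center $x_m$ meets a set $D'$ with center $x_{m'}$. Then $\rho_{m'}-\rho_m<(\rho_m+\rho_{m'})/5$, so $\rho_{m'}<3\rho_m/2$. Thus $D'$ lies within $2\rho_m+4\rho_{m'}<8\rho_m$ of $x_m$. In particular, the two functions defining $D$ are defined on $D'$ and are nondecreasing along optimal arcs in $D'$.

Split $D_i$ into finitely many pieces, according to which of the two defining inequalities hold for each $D_l$ with $l<i$ that meets $D_i$. Each piece is contained in or disjoint from each earlier $D_l$. The cells are the nonempty pieces disjoint from all earlier $D_l$. They partition $S\setminus Z$ and satisfy (i).

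Let $E$ be a cell obtained from $D_i$, with center $x_m$. We have the following convexity property: *an optimal arc in $N_m$ with both endpoints in $E$ lies in $E$*. Indeed, it stays in $D_i$ by monotonicity of $\psi_m$ and $\tau_m$. It then stays in $E$ by monotonicity of the other defining functions. This proves (ii), since the arc in (ii) lies in $N_m$ by continuity.

For (iii), consider an optimal arc. Each time has a compact neighborhood during which the arc stays within $\rho_m$ of some $x_m$. There $\tau_m$ is monotone along the arc, hence bounded, so this part is covered by finitely many sets (9). By compactness, the arc lies in $D_1\cup\cdots\cup D_i$ for some $i$. It therefore meets only finitely many cells.

For each such cell $E$, every time has a neighborhood during which the arc either avoids $E$ or stays in the corresponding $N_m$. By convexity and compactness, the times spent in $E$ form a finite union of intervals, possibly degenerate. Cut the arc at their endpoints. Q.E.D.

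A *passage through $E$* is an optimal arc of positive duration whose interior lies in the cell $E$. Its endpoints need not belong to $E$. By (i), a passage lies in $N$ and is one-to-one. By (iii), an optimal trajectory starting outside $Z$ can be cut into an infinite sequence of passages, apart from its final point if it ends in $Z$.

**LEMMA 3.** *Let $E$ be a cell and $z$ a state. Let $Y$ be the set of states from which there is a passage through $E$ to $z$. One can choose such a passage $\pi_y$ for each $y\in Y$ so that the remainder of $\pi_y$ from any interior point $y'$ is $\pi_{y'}$. Any one given passage through $E$ to $z$ can be included among those chosen.*

*Proof.* In this proof all passages go through $E$ to $z$. After an increasing affine change of $\tau$, we may assume that $0<\tau<1$ on $E$, and that (8) holds with $\kappa T$ on the right for some $\kappa>0$.

The function $\tau$ increases strictly along a passage $\gamma$, although it may jump. For $r\in[0,1]$, there is thus a unique point $\hat\gamma(r)$ of $\gamma$ such that
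$$\tau<r\text{ at all earlier points},\qquad\tau>r\text{ at all later points}.\tag{10}$$
The point $\hat\gamma(r)$ moves forward with $r$, from the initial state at $r=0$ to $z$ at $r=1$. We have $\hat\gamma(\tau(y))=y$ for every $y\in E$ on $\gamma$. The part of $\gamma$ between $\hat\gamma(a)$ and $\hat\gamma(b)$ has duration at most $(b-a)/\kappa$.

Let $\mathcal A$ consist of the restrictions of the functions $\hat\gamma$ to intervals $[s,1]$. Property (A1) is immediate. If $\hat\gamma(r)=\hat\delta(r)=y$, follow $\gamma$ to $y$ and then $\delta$. This gives a passage, and by (10) its associated path equals $\hat\gamma$ on $[0,r]$ and $\hat\delta$ on $[r,1]$. Thus (A2) holds.

Let $\xi_j$, $a_j$, $b_j$ be as in (A3). Splicing twice at each step, choose passages $\gamma_j$ with $\hat\gamma_j=\xi_j$ on $[s,1]$ such that $\gamma_{j+1}$ coincides with $\gamma_j$, controls included, up to $\xi_j(a_j)$ and from $\xi_j(b_j)$ on. Apply Lemma 1 with these two parts as $\beta_j$ and $\eta_j$. The limit $\gamma$ is a passage by Lemma 2(ii).

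If $r\in[s,1]\setminus(a_j,b_j)$, the point $\xi_j(r)$ lies on $\gamma$ and satisfies (10) on every $\gamma_k$ with $k\ge j$. Hence the inequalities (10) hold on $\gamma$, except perhaps at the one uncovered instant. They hold there as well, by monotonicity of $\tau$. So $\hat\gamma(r)=\xi_j(r)$, which proves (A3).

Apply Proposition 3. For each $y\in Y$, choose a passage $\gamma_y$ with $\hat\gamma_y=\sigma_{(0,y)}$, including the given passage among them. If two of these passages share a point $w\in E$, their paths agree from time $\tau(w)$ on. The two passages therefore run through the same states after $w$.

It remains to make their speeds and controls agree. Well-order $Y$, beginning with the initial state of the given passage. We define $\pi_y$ recursively so that it runs through the same states as $\gamma_y$, and agrees with each earlier $\pi_{y'}$ from any common point in $E$ on.

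Let $W$ be the set of points of $\gamma_y$ that lie in $E$ and on some earlier $\pi_{y'}$. If $W$ is empty, put $\pi_y=\gamma_y$. Otherwise $W$ is a final segment of the points of $\gamma_y$ in $E$, and the earlier passages prescribe one continuation from each point of $W$. If $W$ has a first point, follow $\gamma_y$ to it and use that continuation. If not, choose $w_j\in W$ decreasing along $\gamma_y$ to the infimum $w$ of $W$. The continuation $\eta_j$ from $w_j$ is a final part of $\eta_{j+1}$. Apply Lemma 1, with $\beta_j$ the part of $\gamma_y$ up to $w$ and $\delta_j$ its part from $w$ to $w_j$. The limit is the required $\pi_y$. Q.E.D.

We now join the cells. A *label* is a pair $(E,z)$, where $E$ is a cell and $z\in S\setminus Z$. We call $z$ its *endpoint*. The label is *available at $y$* if there is a passage through $E$ from $y$ to $z$.

We build a well-ordered list of distinct labels, always adding new ones at the end. When a label is listed, we fix a family of passages for it as in Lemma 3. We also designate certain states as *stations*, each with a *departure cell*. For $y\notin Z$, let $E_y$ be its departure cell if $y$ is a station, and the cell containing $y$ otherwise.

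A state $y$ is *served* if some listed label $(E_y,z)$ is available at $y$. In that case, take the first such label, and let $\pi(y)$ be the passage from $y$ in its family. We observe two rules:

- a state is made a station only once, and only when it is not served;
- when $y$ is made a station, the label $(E,y)$ with $y\in E$ is listed, unless it is already present.

Once a state is served, its passage never changes. We claim that
$$\text{if $y'$ is interior to $\pi(y)$, then $y'$ is served and $\pi(y')$ is the remainder of $\pi(y)$.}\tag{11}$$
Let $(E,z)$ be the label used at $y$. Then $y'\in E$, and $(E,z)$ is available at $y'$. If $y'$ were a station, it would have been made one before $(E,z)$ was listed. The label $(E,y')$ would then precede $(E,z)$ and be available at $y$, which is impossible. Hence $E_{y'}=E$. Every label $(E,z')$ available at $y'$ is also available at $y$, so $y'$ uses $(E,z)$ as well. Lemma 3 now gives (11).

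The *route* from a served state follows its passage, then the passage from the endpoint, and so on, with the limit point added if it reaches $Z$ in finite time. We proceed in rounds and maintain the following condition: every station and every endpoint of a listed label is served, and its route is an optimal trajectory. This implies that the route from every served state is optimal.

To perform a round, take an unserved state $y_0\notin Z$ and an optimal trajectory $\gamma$ from it. Cut $\gamma$ into passages $\gamma_k$ from $y_k$ to $y_{k+1}$ through cells $E_k$. For $k=0,1,\ldots$, do the following.

1. Make $y_k$ a station with departure cell $E_k$, and apply the second rule. If $y_k$ is now served, stop.
2. Otherwise $(E_k,y_{k+1})$ is not yet listed. List it, with a family of passages that includes $\gamma_k$. Then $\pi(y_k)=\gamma_k$. If $y_{k+1}$ is now served, stop.

If the round continues, $y_{k+1}$ is unserved and so is not yet a station. Thus the first rule is respected. All new stations and endpoints are among the $y_k$, and they are served at the end of the round.

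If the round never stops, the route from each $y_k$ is a remainder of $\gamma$, and is optimal. If it stops, there are only finitely many new stations and endpoints. The route from any of them either reaches an endpoint from an earlier round or enters a cycle of passages. In the first case it is an optimal arc followed by an optimal trajectory. In the second case the same is true by (7). The condition is therefore maintained.

Repeat the rounds transfinitely, taking unions at limit stages. Each round serves a new state, so eventually all of $S\setminus Z$ is served. Let $\gamma_y$ be the route from $y$, and let $\mu(y)$ be the first control of $\pi(y)$. At states of $Z$, use the trajectory of duration zero. By (11), this is a stationary policy, and it is optimal. Q.E.D.

**Proof of Proposition 2.** One coordinate of the enlarged state increases at unit rate. Hence L holds for every bounded neighborhood, and there are no loops. Proposition 1(c) applies. Q.E.D.

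**Proof of Corollary 1.** Let $|g|\ge\epsilon>0$ on a neighborhood $N$. The function $J^*$ has the same sign as $g$ and $h$. Equality in (6) therefore shows that an optimal arc from $y$ in $N$ has duration at most $|J^*(y)|/\epsilon$. Thus L holds, and Proposition 1(a) applies. Q.E.D.

**Proof of Corollary 2.** The set $Z'=\{x\mid(0,\lambda J^*(x))\in V(x)\}$ is closed. At each of its states, some constant control keeps the system at rest with cost $J^*(x)$.

Consider the problem with terminal set $Z'$ and terminal cost $J^*$. Each of its trajectories, continued at rest if it terminates, is a trajectory of the original problem with the same cost. Conversely, an optimal trajectory of the original problem keeps its cost when it is stopped on reaching $Z'$. The new problem therefore has the same optimal cost function and has an optimal trajectory from every state. It satisfies B by continuity.

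Let $x\notin Z'$. By hypothesis, $(0,\lambda J^*(x))$ lies outside the compact set $\operatorname{conv}V(x)$. By separation and continuity, there are $p\in\mathbb R^n$, $\kappa\in\mathbb R$ and a compact neighborhood $N$ of $x$ such that
$$p\cdot f(y,u)+\kappa\,[g(y,u)-\lambda J^*(y)]\ge1,\qquad y\in N,\ u\in C.$$
Along an optimal arc, equality in (6) shows that $J^*(x(t))$ is absolutely continuous, with derivative $\lambda J^*-g$. Hence $p\cdot x-\kappa J^*(x)$ increases at rate at least 1 along optimal arcs in $N$. This function is bounded on $N$, so L holds.

Proposition 1(b) gives an optimal stationary policy for the new problem. Extending it by the resting controls on $Z'$ gives one for the original problem. Q.E.D.

## REFERENCES

1. D. P. Bertsekas and S. E. Shreve, Existence of optimal stationary policies in deterministic optimal control, *J. Math. Anal. Appl.* **69** (1979), 607–620.
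2. D. Blackwell, On stationary policies, *J. Roy. Statist. Soc. Ser. A* **133** (1970), 33–37.
3. D. Breit, E. Feireisl and M. Hofmanová, Solution semiflow to the isentropic Euler system, arXiv:1901.04798.
4. A. Bressan, Directionally continuous selections and differential inclusions, *Funkcial. Ekvac.* **31** (1988), 459–470.
5. A. Bressan and G. Crasta, Extremal selections of multifunctions generating a continuous flow, arXiv:funct-an/9209001.
6. A. Bressan, M. Mazzola and K. T. Nguyen, Markovian solutions to discontinuous ODEs, arXiv:2009.05594.
7. A. Bressan and F. S. Priuli, Nearly optimal patchy feedbacks for minimization problems with free terminal time, arXiv:0708.3897.
8. J. E. Cardona and L. Kapitanski, Semiflow selection and Markov selection theorems, arXiv:1707.04778.
9. J. E. Cardona and L. Kapitanski, Measurable process selection theorem and non-autonomous inclusions, arXiv:1707.06251.
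10. L. E. Dubins and L. J. Savage, *How to Gamble If You Must*, McGraw-Hill, New York, 1965.
11. N. V. Krylov, On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes, *Math. USSR-Izv.* **7** (1973), 691–709.
12. D. Ornstein, On the existence of stationary optimal strategies, *Proc. Amer. Math. Soc.* **20** (1969), 563–569.
13. B. Piccoli and H. J. Sussmann, Regular synthesis and sufficiency conditions for optimality, *SIAM J. Control Optim.* **39** (2000), 359–410.
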